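# Shadow Prices as Quantiles: A Short Proof of the Optimal Policy for Hybrid Spectrum Markets with Soft Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hybrid spectrum market, a regulator shares idle spectrum between contract users and spot market users. Gao, Shou, Chen, and Huang showed that, with soft contracts and demands counted in expectation, welfare is maximized by serving a maximum weight independent set of the conflict graph, after a shadow price is deducted from each contract user's weight. Their derivation treats ties between sets of contract users as events of probability zero. We give a short, self-contained proof of this theorem for valuations with finite means. One identity certifies optimality, and a one-variable newsvendor comparison yields the price conditions. No duality, separation, or fixed-point theorem is used. We also show that, when ties have positive probability, the policy remains optimal under a suitable tie-breaking rule.

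*Key words:* secondary spectrum market; shadow prices; maximum weight independent set; newsvendor problem

## 1. Introduction

### 1.1. Background and Motivations

Licensed radio spectrum often lies idle, and a regulator can lease it to secondary users (SUs). Some SUs sign futures contracts for a total quantity, while others buy on the spot. Two kinds of coupling make the allocation difficult. Interference couples the users within a time slot, and contracts couple the time slots.

Gao et al. (2016) showed that one shadow price per contract removes the second coupling. In each slot, the regulator then only needs a maximum weight independent set (MWIS) of the conflict graph. This is their Theorem 1, on which their auctions and welfare loss analysis rest.

Their derivation uses a reduction of the strategy space, six lemmas, and three families of multipliers. It appeals to Euler–Lagrange conditions and to a duality principle for an infinite-dimensional program. The existence of the multipliers, including a common solution of the coupled price equations, is left to that principle.

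### 1.2. Market Model and Problem Formulation

We keep the setting of that theorem. Valuations are random, and each idle spectrum goes to a set of mutually non-interfering SUs. Contracts are *soft*, meaning that every undelivered unit incurs a fixed penalty. A contract user's expected delivery may not exceed the contracted demand.

**Problem 1.** *Can the existence of the shadow prices and the optimality of the MWIS policy both be proved directly, without a general duality theory?*

### 1.3. Solutions and Contributions

We choose the prices to minimize the usual Lagrangian upper bound on welfare. The key observation is that this bound, as a function of any single price, is a newsvendor cost plus a constant. Each minimizing price therefore satisfies a quantile condition. When ties have probability zero, these conditions say that the MWIS policy is feasible and attains the bound.

**Table 1.** Key results (soft contracts, valuations with finite means)

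| Ties at the optimal prices | Conclusion | Location |
|---|---|---|
| Probability zero, as in Gao et al. | The optimal policies are exactly the MWIS policies | Theorem 1 |
| Unrestricted | Some MWIS policy is optimal, and every optimal policy is an MWIS policy | Theorem 2 |

The paper makes two contributions.

- *A short proof.* Theorem 1 follows from two lemmas of a few lines each. We need no side markets, no multipliers that depend on the valuations, no derivatives, and no prior knowledge that an optimal policy exists.
- *An exact treatment of ties.* Ties can matter even when the valuations have a density. Theorem 2 resolves them by a finite-dimensional least-squares argument, which the proof of Theorem 1 does not use.

Section 2 discusses earlier work. Sections 3 and 4 set up the model and the problem. Section 5 derives the policy, Section 6 treats ties, and Section 7 concludes. The Appendix contains all proofs.

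## 2. Literature Review

We know of no other proof of this particular theorem, so we compare with the nearest arguments for related problems.

### 2.1. Price-Based Allocation and Scheduling

Liu et al. (2001) maximize utility plus a user-specific offset to meet time-share constraints in wireless scheduling. Kulkarni and Rosenberg (2005) allow several users to be served at once.

The closest scheduling result is Theorem 1 of Shahsavari et al. (2018), which schedules subsets of users whose utilities are bounded and jointly continuous. They obtain the offsets from the Poincaré–Miranda theorem and handle inequality constraints by discretization. For ties, they give a perturbation whose utility approaches the optimum.

Balseiro et al. (2014) combine guaranteed advertising contracts with a spot exchange. They dualize only the delivery constraints, as we do, and then invoke a strong duality theorem from Luenberger (1969). Chzhen et al. (2025) rely on the same duality theory for randomized decisions under expectation constraints. Our proof replaces these general theorems with a comparison in one real variable.

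### 2.2. Multipliers and Potential Functions

Our individual tools are classical. Lemma 1 is the Lagrangian sufficiency argument of Everett (1963) and of the generalized Neyman–Pearson lemma, whose converse was studied by Dantzig and Wald (1951). Azevedo et al. (2013) prove a related existence result for clearing prices in large markets with indivisible goods.

Finding prices by minimizing a potential is standard in semi-discrete optimal transport (Aurenhammer et al. 1998, Wolansky 2019), and Tokarski (2026) gives a recent market application. Such arguments usually pass through the gradient of the potential. We use instead the newsvendor quantile argument (see Arrow et al. 1951). Our treatment of ties adapts the fact that a shortest subgradient determines the direction of steepest descent (see Hiriart-Urruty and Lemaréchal 1993).

Our contribution is to combine these ideas into a short and complete proof for the spectrum market. None of the results cited in this section is assumed below.

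## 3. System Model

Let $\mathcal M$ be the finite set of spot market users and $\mathcal N=\{1,\dots,N\}$ the set of contract users. They are the vertices of a conflict graph $G$. A spectrum can be given to any independent set of $G$, including the empty set.

A period contains $S$ spectrums, each idle with probability $\rho$. The valuations of an idle spectrum form a random vector
$$\theta=\big((v_m)_{m\in\mathcal M},\,(u_n)_{n\in\mathcal N}\big).$$
Contract $n$ specifies a payment $B_n$, a demand $D_n$, and a unit penalty $\widehat P_n$. Its holder puts weight $\tau_n\in[0,1]$ on demand-related utility and weight $1-\tau_n$ on valuation.

**Assumption 1.** *Every coordinate of $\theta$ is integrable, $\rho S>0$, and $D_n>0$ for all $n$.*

Integrability makes the expected welfare finite. The positivity conditions lose nothing: if $\rho S=0$ there is nothing to allocate, and a user with $D_n=0$ is never served and can be deleted. Valuations may be unbounded and correlated across users.

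**Definition 1 (Policy).** A policy assigns to each $\theta$, measurably, a probability distribution on the independent sets. We identify it with the random set $A$ that it selects, and write $q_n(A)=\Pr(n\in A)$.

Leaving a spectrum unallocated corresponds to $A=\emptyset$. The expected delivery to contract user $n$ is $\rho S\,q_n(A)$.

## 4. Problem Formulation

The expected spectrum efficiency maximization (E-SEM) problem of Gao et al. is to maximize
$$
\rho S\;\mathbb E\Big[\sum_{m\in A\cap\mathcal M}v_m+\sum_{n\in A\cap\mathcal N}(1-\tau_n)u_n\Big]
+\sum_{n\in\mathcal N}\tau_n\Big(B_n-\widehat P_n\big[D_n-\rho S\,q_n(A)\big]^+\Big)
\tag{1}
$$
subject to $\rho S\,q_n(A)\le D_n$ for all $n$. Here $[x]^+=\max\{x,0\}$. Put
$$
r_m=v_m,\qquad r_n=\tau_n\widehat P_n+(1-\tau_n)u_n,\qquad \delta_n=\frac{D_n}{\rho S},\qquad R(A)=\mathbb E\sum_{i\in A}r_i .
$$
For a feasible policy, (1) equals $\rho S\,R(A)+\sum_n\tau_n(B_n-\widehat P_nD_n)$. The problem is therefore
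$$
\text{E-SEM:}\qquad \max_A\ R(A)\quad\text{s.t.}\quad q_n(A)\le\delta_n\ \text{ for all } n\in\mathcal N. \tag{2}
$$

## 5. Off-line Optimal Policy

We first give a test for optimality and then find prices that pass it. Assumption 1 is in force throughout.

### 5.1. Optimality Conditions

For prices $\lambda\in[0,\infty)^N$ and an independent set $I$, define
$$
w_\lambda(I)=\sum_{i\in I}r_i-\sum_{n\in I\cap\mathcal N}\lambda_n,\qquad
\phi_\lambda=\max_I w_\lambda(I),\qquad
g(\lambda)=\mathbb E\,\phi_\lambda+\sum_n\delta_n\lambda_n .
$$

**Definition 2 (MWIS Policy and Clearing).** A policy $A$ is an *MWIS policy at $\lambda$* if $w_\lambda(A)=\phi_\lambda$ almost surely. It *clears at $\lambda$* if, for every $n$,
$$
q_n(A)\le\delta_n,\quad\text{with equality if }\lambda_n>0. \tag{3}
$$

MWIS policies exist at every $\lambda$: take the first maximizer in a fixed list of the independent sets.

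**Lemma 1 (Optimality Test).** *Suppose that some MWIS policy at $\lambda$ clears at $\lambda$. Then the optimal policies of (2) are exactly the MWIS policies at $\lambda$ that clear at $\lambda$.*

Intuitively, $g(\lambda)$ is an upper bound that a feasible policy can miss in only two ways. It can choose a set of less than maximum weight, or it can leave positively priced demand unfilled.

### 5.2. Optimal Shadow Prices

**Definition 3 (Critical Price).** For a contract user $n$, let
$$
b_n=\max_{I\not\ni n}w_\lambda(I),\qquad c_n=\max_{I\ni n}\big(w_\lambda(I)+\lambda_n\big)-b_n .
$$
We call $c_n$ the *critical price* of user $n$.

The maxima exist because $\emptyset$ and $\{n\}$ are independent. Both $b_n$ and $c_n$ are integrable. They depend on $\theta$ and on the other users' prices, but *not on $\lambda_n$*. The best set containing $n$ has weight $b_n+c_n-\lambda_n$, so
$$
\phi_\lambda=b_n+[c_n-\lambda_n]^+. \tag{4}
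$$
Every MWIS contains $n$ when $c_n>\lambda_n$, and none does when $c_n<\lambda_n$. Hence every MWIS policy at $\lambda$ satisfies
$$
\Pr(c_n>\lambda_n)\ \le\ q_n(A)\ \le\ \Pr(c_n\ge\lambda_n). \tag{5}
$$

**Lemma 2 (Shadow Prices as Quantiles).** *The function $g$ attains its minimum on $[0,\infty)^N$. At every minimizer $\lambda^*$ and for every $n$, with $c_n$ evaluated at $\lambda^*$:*

*(a) $\Pr(c_n>\lambda_n^*)\le\delta_n$;*

*(b) $\Pr(c_n\ge\lambda_n^*)\ge\delta_n$ if $\lambda_n^*>0$.*

By (4), the part of $g$ that depends on $\lambda_n$ is $\mathbb E[c_n-\lambda_n]^++\delta_n\lambda_n$. This is the cost of a newsvendor who stocks $\lambda_n$ against a random demand $c_n$. A single minimizer of $g$ solves all $N$ newsvendor problems at once, so we never need to know how one user's price affects another user's delivery.

### 5.3. The Optimal Policy

**Definition 4 (Tie-Free Prices).** A price vector $\lambda$ is *tie-free* if $\Pr(c_n=\lambda_n)=0$ for every $n$. Equivalently, with probability one, all MWISs contain the same contract users.

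Gao et al. adopt this condition after their Lemma 5, where they discard ties between sets of contract users as null events. Their Lemma 6 takes each price to be zero if the demand constraint is slack, and otherwise a nonnegative value that makes it tight. For tie-free prices, (5) turns that prescription into
$$
\Pr(c_n>\lambda_n^*)\le\delta_n,\quad\text{with equality if }\lambda_n^*>0,\qquad n\in\mathcal N. \tag{6}
$$

**Theorem 1 (Optimal Policy).** *Consider E-SEM with soft contracts under Assumption 1.*

*(a) Let $\lambda^*\ge0$ be a tie-free solution of (6). Give each spot market user $m$ the weight $v_m$, and each contract user $n$ the weight*
$$\tau_n\widehat P_n+(1-\tau_n)u_n-\lambda_n^* .$$
*A policy is optimal if and only if it almost surely allocates the idle spectrum to an MWIS of $G$ with these weights.*

*(b) Every tie-free minimizer of $g$ on $[0,\infty)^N$ solves (6).*

*(c) If $\theta$ has a joint density and $\tau_n<1$ for all $n$, then every price vector is tie-free, and prices as in (a) exist.*

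Part (a) is Theorem 1 of Gao et al., in both directions and for their prices. Parts (b) and (c) supply the prices and give a condition under which ties may be discarded.

## 6. Optimal Policy with Ties

The model allows $\tau_n=1$, and then a density does not rule out ties.

**Example 1.** Take one contract user and one spot market user, with no edge between them. Let $\theta$ be uniform on $[0,1]^2$, and let $\tau_1=\widehat P_1=1$ and $\delta_1=1/2$. Every optimal policy has $q_1=1/2$. Since $c_1\equiv1$, an MWIS policy has $q_1=1$ when $\lambda_1<1$ and $q_1=0$ when $\lambda_1>1$. At $\lambda_1=1$, there is an MWIS policy that always serves the contract user and one that never does. The first is infeasible and the second is suboptimal.

Thus the choice among MWISs cannot be arbitrary in general. It is enough, however, to let that choice depend only on which sets are tied.

**Definition 5 (Tie-Breaking Rule).** A tie-breaking rule assigns to each nonempty family $\mathcal T$ of independent sets a probability distribution on $\mathcal T$. The associated MWIS policy draws from this distribution whenever $\mathcal T$ is the family of all MWISs.

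**Theorem 2 (Optimal Policy with Ties).** *Consider E-SEM with soft contracts under Assumption 1, and let $\lambda^*$ be any minimizer of $g$ on $[0,\infty)^N$. Some tie-breaking rule gives an MWIS policy at $\lambda^*$ that is optimal. Moreover, the optimal policies are exactly the MWIS policies at $\lambda^*$ that clear at $\lambda^*$.*

The proof takes the rule that violates (3) least, in the sense of least squares. If any violation remained, moving the prices in its direction would decrease $g$.

## 7. Conclusion

For soft contracts and integrable valuations, the optimal policy of Gao et al. follows from one identity and the newsvendor quantile rule. At tie-free optimal prices, every MWIS policy is optimal. With ties, a suitable tie-breaking rule attains the optimum exactly. Hard contracts lie outside their Theorem 1 and are discussed separately in their appendix; we have not treated them here.

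## References

Arrow KJ, Harris T, Marschak J (1951) Optimal inventory policy. *Econometrica* 19(3):250–272.

Aurenhammer F, Hoffmann F, Aronov B (1998) Minkowski-type theorems and least-squares clustering. *Algorithmica* 20(1):61–76.

Azevedo EM, Weyl EG, White A (2013) Walrasian equilibrium in large, quasilinear markets. *Theoretical Economics* 8(2):281–290.

Balseiro SR, Feldman J, Mirrokni V, Muthukrishnan S (2014) Yield optimization of display advertising with ad exchange. *Management Science* 60(12):2886–2907. See Section 3.2 of arXiv:1102.2551.

Chzhen E, Hebiri M, Taturyan G (2025) Randomized multi-class classification under system constraints: A unified approach via post-processing. arXiv:2512.14246.

Dantzig GB, Wald A (1951) On the fundamental lemma of Neyman and Pearson. *Annals of Mathematical Statistics* 22(1):87–93.

Everett H (1963) Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research* 11(3):399–417.

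Gao L, Shou B, Chen YJ, Huang J (2016) Combining spot and futures markets: A hybrid market approach to dynamic spectrum access. *Operations Research* 64(4):794–821. arXiv:1405.7175.

Hiriart-Urruty JB, Lemaréchal C (1993) *Convex Analysis and Minimization Algorithms I* (Springer, Berlin).

Kulkarni SS, Rosenberg C (2005) Opportunistic scheduling: Generalizations to include multiple constraints, multiple interfaces, and short term fairness. *Wireless Networks* 11(5):557–569.

Liu X, Chong EKP, Shroff NB (2001) Opportunistic transmission scheduling with resource-sharing constraints in wireless networks. *IEEE Journal on Selected Areas in Communications* 19(10):2053–2064.

Luenberger DG (1969) *Optimization by Vector Space Methods* (Wiley, New York).

Shahsavari S, Shirani F, Erkip E (2018) A general framework for temporal fair user scheduling in NOMA systems. arXiv:1809.06431.

Tokarski F (2026) Targeting without transfers. arXiv:2602.00487.

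Wolansky G (2019) Semi-discrete optimal transport. arXiv:1911.04348.

## Appendix

### A.1. Proof for Lemma 1

Every policy satisfies $\mathbb E\,w_\lambda(A)=R(A)-\sum_n\lambda_nq_n(A)$. Hence
$$
g(\lambda)-R(A)=\mathbb E\big[\phi_\lambda-w_\lambda(A)\big]+\sum_n\lambda_n\big(\delta_n-q_n(A)\big).
$$
For feasible $A$, every term on the right is nonnegative. So $R(A)\le g(\lambda)$, with equality exactly when $A$ is an MWIS policy at $\lambda$ that clears at $\lambda$. Clearing policies are feasible, so by hypothesis the bound is attained. ∎

### A.2. Proof for Lemma 2

Since $|\phi_\lambda-\phi_{\lambda'}|\le\sum_n|\lambda_n-\lambda_n'|$, the function $g$ is continuous. The empty set gives $\phi_\lambda\ge0$, so $g(\lambda)\ge\sum_n\delta_n\lambda_n$. All $\delta_n$ are positive, so $g$ attains its minimum on $[0,\infty)^N$.

Fix a minimizer $\lambda^*$ and a user $n$. By (4), the number $x=\lambda_n^*$ minimizes $f(y)=\mathbb E[c_n-y]^++\delta_ny$ over $y\ge0$.

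Raising $x$ by $t>0$ never increases $[c_n-x]^+$, and lowers it by $t$ when $c_n\ge x+t$. Thus
$$
0\le f(x+t)-f(x)\le t\big(\delta_n-\Pr(c_n\ge x+t)\big).
$$
If $x>0$, lowering $x$ by $t\in(0,x]$ increases $[c_n-x]^+$ by at most $t$, and only when $c_n>x-t$. Thus
$$
0\le f(x-t)-f(x)\le t\big(\Pr(c_n>x-t)-\delta_n\big).
$$
Dividing by $t$ and letting $t\downarrow0$ gives (a) and (b). ∎

### A.3. Proof for Theorem 1

(a) Since $\lambda^*$ is tie-free, (5) gives $q_n(A)=\Pr(c_n>\lambda_n^*)$ for every MWIS policy at $\lambda^*$. By (6), all these policies clear. Lemma 1 gives the claim.

(b) At a tie-free minimizer, the two probabilities in Lemma 2 are equal. This gives (6).

(c) By Definition 3, $c_n$ is $(1-\tau_n)u_n$ plus a function of the other coordinates of $\theta$. With those coordinates fixed, exactly one value of $u_n$ gives $c_n=\lambda_n$. By Fubini's theorem this event has Lebesgue measure zero, and hence probability zero. The minimizer from Lemma 2 is therefore tie-free, and (b) applies. ∎

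### A.4. Proof for Theorem 2

Write $\lambda=\lambda^*$, and let $\mathcal T(\theta)$ be the family of MWISs at $\lambda$. By Lemma 1, it suffices to find a tie-breaking rule whose policy clears.

The rules form a finite product of simplices, and the vector $q=(q_n)$ depends linearly on the rule. The attainable vectors therefore form a nonempty compact convex set $Q\subset\mathbb R^N$. Define the violation
$$
e_n(q)=\begin{cases}q_n-\delta_n,&\lambda_n>0,\\ [q_n-\delta_n]^+,&\lambda_n=0.\end{cases}
$$
Clearing means $e(q)=0$. Choose $q\in Q$ minimizing $\|e(q)\|^2$, and put $h=e(q)$. The function $\|e(\cdot)\|^2$ is differentiable with gradient $2e(\cdot)$. Since $Q$ is convex, minimality gives $h\cdot(q'-q)\ge0$ for all $q'\in Q$. Consequently,
$$
h\cdot(q'-\delta)\ \ge\ h\cdot(q-\delta)=\|h\|^2\qquad\text{for all }q'\in Q. \tag{7}
$$

Now move the prices to $\lambda+th$. They remain nonnegative for small $t>0$, because $h_n\ge0$ whenever $\lambda_n=0$. There are finitely many independent sets, so for each $\theta$ and all sufficiently small $t>0$, the maximum defining $\phi_{\lambda+th}$ is attained within $\mathcal T(\theta)$. Hence
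$$
\lim_{t\downarrow0}\frac{\phi_{\lambda+th}-\phi_\lambda}{t}=-\min_{I\in\mathcal T(\theta)}\ \sum_{n\in I\cap\mathcal N}h_n .
$$
Let $q'\in Q$ come from a rule that picks, in each family, a set minimizing this sum. The right side then has expectation $-h\cdot q'$. The difference quotients are bounded in absolute value by $\sum_n|h_n|$. The minimality of $\lambda$, bounded convergence, and (7) give
$$
0\le\lim_{t\downarrow0}\frac{g(\lambda+th)-g(\lambda)}{t}=h\cdot(\delta-q')\le-\|h\|^2 .
$$
Thus $h=0$, and any rule that produces $q$ clears. ∎
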